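# A Two-Sided NTK Analysis of Generalization for Every Data Distribution, with Its Limits under Arbitrary Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural tangent kernel (NTK) theory bounds the test error of a wide network by quantities that are available before training. Such bounds do not say what the test error is. We show that it can be determined. Consider a Gaussian-initialized ReLU network with an input bias, trained in the kernel regime by $k$ steps of gradient descent on $n$ samples with bounded labels. An explicit function of the NTK Gram matrix, the labels and the initial outputs estimates any bounded Lipschitz test loss with root mean square error $\mathrm{polylog}(nk)/n^{1/4}$. The error is $\mathrm{polylog}(nk)/\sqrt n$, which is optimal up to logarithms, whenever the mean squared prediction error stays bounded during training. Nothing is assumed about the input distribution on the sphere, the dimension, the label noise or the smallest NTK eigenvalue. The result allows any initial predictor and any frozen feature extractor. It does not extend to arbitrary initial weights: for an explicit set of initializations, no function of the training sample estimates the test loss to constant accuracy.

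## 1 Introduction

An over-parameterized network can fit its training labels whether or not it generalizes. In the kernel regime (Jacot et al., 2018; Du et al., 2019), training is governed by the NTK Gram matrix $\mathbf H$, so one may hope to read the test error off $\mathbf H$ and the labels $\mathbf y$.

Arora et al. (2019a) bounded the test loss by the *complexity measure of data* (CMD), $\sqrt{2\mathbf y^\top\mathbf H^{-1}\mathbf y/n}$. Our starting point is the manuscript of Anonymous (n.d.), which replaces $\mathbf y$ by the initial residual $\mathbf y-\mathbf u(0)$. Its aim is to predict generalization before training, at the usual initialization scale and eventually from any initialization. Both versions of CMD are only upper bounds, and they can be vacuous: that manuscript reports a value of $2.06$ on two CIFAR-10 classes.

It is not clear that a two-sided measure exists. Gastpar et al. (2024a;b) showed that many over-parameterized algorithms have no bound that is tight for all distributions. They also showed that stable algorithms do have one, and gave experimental evidence that neural networks are stable. We settle the question for ReLU networks with an input bias in the kernel regime.

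- **(a) A two-sided measure (Theorem 2.2).** A corrected leave-one-out statistic matches the test loss for every distribution and every large sample size. Its error depends only polylogarithmically on the number of steps, so the result covers the interpolation of noisy labels.
- **(b) Impossibility under arbitrary initialization (Theorem 3.1).** For the same architecture started from certain other weights, every statistic of the sample fails on some distribution.

**Earlier work.** Bachmann et al. (2022) proposed the leave-one-out error as a generalization measure for NTK models and found it accurate in experiments. The consistency proofs we know restrict the data. Patil et al. (2024) treat linear gradient descent with bounded total step size, proportional dimension and a transportation inequality. Misiakiewicz & Saeed (2024) treat generalized cross-validation for kernel ridge regression under concentration assumptions on the eigenfunctions.

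Distribution-free guarantees go through algorithmic stability (Rogers & Wagner, 1978; Kumar et al., 2013). The standard stability bounds for gradient descent carry a factor polynomial in the training time (Hardt et al., 2016; Richards & Kuzborskij, 2021; Lei et al., 2022). The basic one has order $k/n$, whereas fitting noisy labels takes $k\gtrsim n$ steps. El Harzli et al. (2026) obtain stability of minimum-norm ReLU interpolants under additional sufficient conditions. In approximation theory, the influence of one interpolation node is controlled for quasi-uniform nodes in fixed dimension (Hangelbroek et al., 2010).

Our proof shows that deleting one sample changes the predictor by about $n^{-1/2}$, and that the interaction between two deletions is about $n^{-1}$, both relative to the prediction error. These bounds need none of the restrictions above.

**Notations.** $\mathbb S$ is the unit sphere of $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The samples $(x_i,y_i)\in\mathbb S\times\mathbb R^{d_o}$, $i\le n$, and a test point $(x,y)$ are i.i.d. from $\mathcal D$. The input marginal is $\mu$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. We write $X=(x_1,\dots,x_n)$. Constants $C$ depend only on the Taylor coefficients of the kernel.

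## 2 NTK-Based Analysis for a Two-Sided Generalization Measure

We describe the setting in Section 2.1, prove stability in Section 2.2 and state the main theorem in Section 2.3. All proofs are in the Appendix.

### 2.1 Preliminary: networks, kernels and losses

Let $\bar x=(x,1)/\sqrt2$, so that the first layer has a bias. The network of Arora et al. (2019a) is
$$f_{\mathbf W}(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max(\mathbf w_r^\top\bar x,0).\tag{1}$$
Here $\mathbf w_r(0)\sim\mathcal N(0,\kappa^2\mathbf I)$, and the $a_r$ are fixed independent uniform signs. Gradient descent (GD) with step size $\eta$ is run on $\frac12\sum_i\|y_i-f_{\mathbf W}(x_i)\|^2$. For $d_o$ outputs we use $d_o$ independent copies. The NTK is
$$K(x,x')=\frac{\bar x^\top\bar x'\,(\pi-\arccos\bar x^\top\bar x')}{2\pi}.\tag{2}$$
We need only the following property of the kernel.

**Condition 1.** $K(x,x')=\sum_{t\ge0}c_t(x^\top x')^t$, where every $c_t>0$ and $c_t=c\,t^{-3/2}+O(t^{-5/2})$ for some $c>0$.

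**Proposition 2.1.** *Condition 1 holds for (2), and for the NTK of a fully connected ReLU network of any fixed depth with input $\bar x$.*

Write $K_0=K(x,x)$ and $\mathbf H=K(X,X)$, and assume throughout that $0<\eta\le1/(nK_0)$. The infinite-width dynamics, with the samples in a set $A$ deleted, are
$$f^0_{-A}=u_0,\qquad f^{l+1}_{-A}=f^l_{-A}+\eta\sum_{i\notin A}K(\cdot,x_i)\big(y_i-f^l_{-A}(x_i)\big).\tag{3}$$
We write $f^l$, $f^l_{-i}$ and $f^l_{-ij}$ when $A$ is $\emptyset$, $\{i\}$ and $\{i,j\}$. The initial predictor $u_0$ is any function, possibly random, that is independent of the data.

The following standard kind of coupling connects (3) with finite width.

**Proposition 2.2.** *Let $d_o=1$, $|y|\le1$, $\kappa>0$ and $u_0=f_{\mathbf W(0)}$, and let $K$ be given by (2). If $m\ge\mathrm{poly}(k,\kappa,\kappa^{-1},\epsilon^{-1},\delta^{-1})$, then $\|f_{\mathbf W(k)}-f^k\|_\mu\le\epsilon$ with probability at least $1-\delta$.*

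**Remark.** We use no theorem of Anonymous (n.d.). In particular, small $\kappa$ is no obstacle here. The contrary claim in that manuscript rests on its Lemma 4, which averages over the signs $a_r$ with the trained weights held fixed, although those weights depend on the signs.

Predictions are evaluated through a *read-out* $\Pi$ with temperature $\gamma\in(0,1]$. This is a map from $\mathbb R^{d_o}$ into its unit ball such that
$$\|\Pi v-\Pi v'\|^2\le\gamma^{-1}\langle v-v',\Pi v-\Pi v'\rangle.\tag{4}$$
Such a map is $\gamma^{-1}$-Lipschitz. Examples are projection onto the unit ball ($\gamma=1$), the softmax of $v/\gamma$, and the projection of $v/\gamma$ onto the probability simplex.

Fix a loss $\ell$ that, on the range of $\Pi$, takes values in $[0,1]$ and is 1-Lipschitz in its first argument. The test loss is
$$L_{\mathcal D}(f)=\mathbb E_{(x,y)}\,\ell(\Pi f(x),y).$$

### 2.2 Stability of gradient descent

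The response of GD to a unit label at sample $j$, presented $l$ steps earlier, is
$$g_j^l(x)=\eta K(x,X)(\mathbf I-\eta\mathbf H)^l\mathbf e_j .$$

**Theorem 2.1 (Stability).** *Assume Condition 1. Let $n\ge2$, $k\ge1$, $\delta\in(0,\frac12]$ and $j\le n$. For every $\mu$, with probability at least $1-\delta$ over the inputs,*
$$\|g_j^l\|_\mu\le\frac{C\log^3(nk/\delta)}{(l+1)\sqrt n}\qquad(0\le l<k).\tag{5}$$
*On this event, for all labels and all $u_0$,*
$$\|f^k-f^k_{-j}\|_\mu\le\frac{C\log^4(nk/\delta)}{\sqrt n}\,\max_{l<k}\|y_j-f^l_{-j}(x_j)\|.\tag{6}$$

The mechanism is as follows. Up to a smoother term, $K$ is a multiple of $-\|x-x'\|$. Pin this kernel at $x_j$ and divide by the distance of one argument to $x_j$. The symmetric part of the result is still positive semidefinite, in every dimension (Lemma 2). This confines the response to a small ball of a function space that depends on $x_j$ alone. Concentration then transfers its smallness on the sample to $\mu$.

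### 2.3 The two-sided measure

Define the leave-one-out statistic and a jackknife-type correction of it:
$$\widehat L=\frac1n\sum_i\ell\big(\Pi f^k_{-i}(x_i),y_i\big),\qquad \widetilde L=\frac1n\sum_i\ell\big(\Pi\tilde f_{i}(x_i),y_i\big),$$
$$\tilde f_{i}=2f^k_{-i}-\frac1{n-1}\sum_{j\ne i}f^k_{-ij}.$$
The predictor $\tilde f_i$ extrapolates to sample size $n$ without using sample $i$. By (3), both statistics are functions of $\mathbf H$, the labels, the initial outputs, $\eta$ and $k$. No network has to be trained to compute them.

Two scales enter the bounds:
$$Y=\max\Big\{1,\ \big(\mathbb E\|y-u_0(x)\|^4\big)^{1/4}\Big\},\qquad R_k=Y+\max_{l\le k}\big(\mathbb E\|y-f^l_{-12}(x)\|^2\big)^{1/2}.$$
For the network (1) with $\|y\|\le1$, we have $Y\le1+2\kappa\sqrt{d_o}$.

**Theorem 2.2 (Main theorem).** *Assume Condition 1 and $Y<\infty$. Let $n\ge4$, $k\ge1$ and $\Lambda=\log(nk)$. For every $d$, $d_o$ and $\mathcal D$,*
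$$\mathbb E\big(\widetilde L-L_{\mathcal D}(f^k)\big)^2\le\frac C\gamma\min\Big\{\frac{\Lambda^8R_k}{n},\ \frac{\Lambda^{12}Y}{\sqrt n}\Big\}.\tag{7}$$
*The uncorrected statistic satisfies*
$$\mathbb E\big(\widehat L-L_{\mathcal D}(f^k)\big)^2\le\frac{C\Lambda^8R_k^2}{\gamma^2n}.\tag{8}$$

The quantity estimated is the test loss of the predictor trained on the actual sample, not its average over samples. For $\|y\|\le1$, Proposition 2.2 applied to each output gives the same bounds for the finite network (1) once $m\ge\mathrm{poly}(n,k,d_o,\kappa,\kappa^{-1},\gamma^{-1})$.

**Remark (tightness).** Fix $\gamma$ and a bound on $Y$. By Chebyshev's inequality, $\widetilde L+O(\Lambda^6n^{-1/4}\delta^{-1/2})$ is a uniformly tight generalization bound with confidence $1-\delta$, in the sense of Gastpar et al. (2024b). When $R_k=O(1)$, both statistics are as accurate, up to logarithms, as a fresh test set of size $n$. The rate $n^{-1/2}$ cannot be improved: if all inputs coincide, the problem contains the estimation of a Bernoulli mean.

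**Remark (classification).** Take one-hot labels, the simplex read-out and $\ell(p,y)=1-p^\top y$. This loss equals the 0–1 loss wherever the top score leads by at least $\gamma$. When $R_k=O(1)$, bound (7) remains informative for margins $\gamma$ almost as small as $1/n$.

At convergence the measure has a closed form. Let $\mathbf Q=\mathbf H^{-1}$ and $\boldsymbol\alpha=\mathbf Q(\mathbf y-u_0(X))$.

**Corollary 2.1 (Converged networks).** *Suppose also that $\lambda_{\min}(\mathbf H)\ge\lambda_0$ with probability at least $1-\delta$, where $\lambda_0\in(0,1]$. On that event,*
$$f^\infty_{-i}(x_i)=y_i-\frac{\alpha_i}{Q_{ii}},\qquad f^\infty_{-ij}(x_i)=y_i-\frac{Q_{jj}\alpha_i-Q_{ij}\alpha_j}{Q_{ii}Q_{jj}-Q_{ij}^2}.$$
*Bounds (7) and (8) hold for $k=\infty$ with $\Lambda=\log(n/\lambda_0)$ and an additional term $C\delta$. Here $R_\infty=\sup_kR_k$, taken at $\eta=1/(nK_0)$.*

This is the non-degeneracy assumption under which the CMD bound was proved.

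## 3 Towards Arbitrary Initialization

### 3.1 Pre-trained features and initial predictors

Anonymous (n.d.) fine-tunes a two-layer ReLU head on a frozen feature extractor. Theorem 2.2 places no condition on $\mu$. It therefore covers every extractor with normalized features, followed by a Gaussian-initialized head of the form (1). Since $u_0$ is arbitrary, the head may also be added to a pre-trained predictor.

The extractor and $u_0$ must be independent of the sample. Restarting from weights fitted to the same sample is not covered.

### 3.2 No two-sided measure exists for arbitrary initial weights

Now let the weights in (1) be initialized deterministically, subject to
$$\|\mathbf w_r(0)\|\le10,\qquad\mathbf w_r(0)^\top\bar x\ge1\quad\text{for all }x\in\mathbb S.\tag{9}$$
Small weights with biases near $2$ qualify. These weights are bounded and no pre-activation is near zero, as Conditions 1 and 2 of Anonymous (n.d.) require.

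**Theorem 3.1 (Impossibility).** *There is an absolute constant $C$ such that the following holds for $n\ge C$. Let $d=n-1$, $d_o=1$, $\eta=1/n$ and $m,k\ge n^C$, and let $\mathbf W(0)$ satisfy (9). Let $\Pi$ clip to $[-1,1]$, and let $\ell(v,y)=|v-y|/2$. For every function $\mathcal E$ of the sample and the initialization, some distribution $\mathcal D$ on $\mathbb S\times[-1,1]$ satisfies*
$$\mathbb P\Big(|\mathcal E-L_{\mathcal D}(f_{\mathbf W(k)})|\ge\frac1{10}\Big)\ge\frac12-\frac C{\log n}.$$

With the same architecture, loss and step size, polynomially many steps and sufficient polynomial width, Gaussian initialization gives error $\widetilde O(n^{-1/4})$ on every distribution. Thus the initialization alone can decide whether a tight bound exists.

## 4 Conclusion

For wide Gaussian-initialized ReLU networks, the training sample determines the test loss before training, for every distribution and through interpolation. This holds for arbitrary initial predictors and fails for arbitrary initial weights.

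The results concern squared-loss training in the kernel regime, with normalized inputs and an input bias. We proved a finite-width statement only for two layers. We do not know whether the worst-case rate $n^{-1/4}$ can be improved, or whether the correction in $\widetilde L$ is necessary.

# Appendix

## A Proofs of Section 2

### A.1 Additional definitions

For symmetric kernels, $G\preceq G'$ means that $G'-G$ is positive semidefinite (PSD). Pointwise multiplication by a PSD kernel preserves this order. We write $\|\cdot\|_G$ for the norm of the complexified reproducing kernel Hilbert space (RKHS) of $G$. If $0\preceq G\preceq cG'$, then $\|f\|_{G'}\le\sqrt c\,\|f\|_G$.

Define $b_t$ by $1-\sqrt{1-z}=\sum_{t\ge1}b_tz^t$. Then
$$b_1=\tfrac12,\qquad 0<b_t\le4b_{t+1},\qquad b_t=\frac{t^{-3/2}}{2\sqrt\pi}+O(t^{-5/2}).$$
On the sphere,
$$\sqrt2-\|x-x'\|=\sqrt2\sum_{t\ge1}b_t(x^\top x')^t.\tag{10}$$

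We use the following standard consequence of the operator Bernstein inequality (Rudi et al., 2013).

**Lemma 1.** *Let $G$ be a measurable PSD kernel with separable RKHS and $G(x,x)\le G_0$. Let $x_1,\dots,x_N$ be i.i.d. from $\mu$. With probability at least $1-\delta$, every $f$ in the RKHS satisfies*
$$\|f\|_\mu^2\le\frac2N\sum_i|f(x_i)|^2+\frac{CG_0\log(2N/\delta)}N\|f\|_G^2 .$$

### A.2 Proof of propositions

**Proof of Proposition 2.1.** We follow the singularity analysis of Chen & Xu (2021). Let
$$\varphi_0(t)=1-\frac{\arccos t}\pi,\qquad\varphi_1(t)=t\varphi_0(t)+\frac{\sqrt{1-t^2}}\pi,\qquad\zeta=x^\top x'.$$
The NTK with $h\ge1$ hidden layers is proportional to $\Theta_h$ (Arora et al., 2019b), where
$$\Sigma_0=\Theta_0=\tfrac{1+\zeta}2,\qquad\Sigma_h=\varphi_1(\Sigma_{h-1}),\qquad\Theta_h=\Theta_{h-1}\varphi_0(\Sigma_{h-1})+\Sigma_h.$$
The kernel (2) is $\Sigma_0\varphi_0(\Sigma_0)/2$.

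Both $\varphi_0$ and $\varphi_1$ have nonnegative Taylor coefficients summing to one, infinitely many of them positive. So each kernel is a power series in $\Sigma_0$ with summable nonnegative coefficients, infinitely many of them positive. Hence every $c_t>0$. The kernel is also analytic in $|1+\zeta|<2$, a region containing the closed unit disc except $\zeta=1$.

If $\Sigma=1-v^2$, then $\arccos\Sigma=2\arcsin(v/\sqrt2)$ and $\sqrt{1-\Sigma^2}=v\sqrt{2-v^2}$. Therefore
$$\varphi_0(\Sigma)=1-\frac{\sqrt2}\pi v+O(v^3),\qquad\varphi_1(\Sigma)=1-v^2+O(v^3),$$
and both are analytic in $v$ near zero. Put $u=\sqrt{1-\zeta}$. By induction, $\sqrt{1-\Sigma_h}=u/\sqrt2+O(u^2)$ is analytic in $u$, and each kernel is analytic in $u$ with a negative linear coefficient.

Thus the kernel continues analytically to a disc of radius greater than one, slit along $[1,\infty)$. Near $1$ it equals
$$A_0-A_1\sqrt{1-\zeta}+A_2(1-\zeta)+O(|1-\zeta|^{3/2}),\qquad A_1>0.$$
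A function that is analytic in such a domain and is $O(|1-\zeta|^{3/2})$ has Taylor coefficients $O(t^{-5/2})$ (Flajolet & Odlyzko, 1990). So $c_t=A_1b_t+O(t^{-5/2})$. ∎

**Proof of Proposition 2.2.** We use the activation-pattern argument of Du et al. (2019). Here $K_0=\frac12$, so $\eta n\le2$. Put
$$b=\sqrt{3(1+\kappa^2)/\delta},\qquad r_0=4bk/\sqrt m.$$
Let $K_m$ be the empirical NTK at initialization, and let $p(x)$ be the fraction of neurons with $|\mathbf w_r(0)^\top\bar x|\le r_0$. Set
$$\xi(x,x')=|K_m-K|(x,x')+p(x)+p(x').$$
Then $\xi\le3$ and $\mathbb E\xi\le m^{-1/2}+2r_0/\kappa$. Put $\nu^2=9(m^{-1/2}+2r_0/\kappa)/\delta$.

Let $\mathbf r(l)$ be the training residual of the network. By Markov's inequality, with probability at least $1-\delta$,
$$\|\mathbf r(0)\|\le b\sqrt n,\qquad\sum_{i,j}\xi(x_i,x_j)^2\le n^2\nu^2,\qquad\sum_i\|\xi(\cdot,x_i)\|_\mu^2\le n\nu^2.$$

Suppose that $\|\mathbf r(l')\|\le2b\sqrt n$ for all $l'\le l$, where $l<k$. Then no neuron moves farther than $r_0$ through step $l+1$. Integrating the ReLU derivative along that step gives
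$$f_{\mathbf W(l+1)}-f_{\mathbf W(l)}=\eta K^{(l)}(\cdot,X)\mathbf r(l)\quad\text{with }|K^{(l)}-K|\le\xi .$$
So $\mathbf r(l+1)$ differs from $(\mathbf I-\eta\mathbf H)\mathbf r(l)$ by at most $4\nu b\sqrt n$. Summing over the steps, it differs from the residual of (3) by at most $4k\nu b\sqrt n$. If $4k\nu\le1$, this closes the induction.

Each step therefore adds at most $4\nu b+4k\nu b$ to $\|f_{\mathbf W(l)}-f^l\|_\mu$. The total is at most $8k^2\nu b$, and $\nu$ decreases as $m^{-1/4}$. ∎

### A.3 Proof of Theorem 2.1

The dynamics depend only on $\eta K$. By Condition 1 and (10), we may rescale $K$ and $\eta$ so that
$$K(x,x')=-\|x-x'\|+\sum_{t\ge0}\tilde c_t(x^\top x')^t,\qquad|\tilde c_t|\le C(t+1)^{-5/2}.\tag{11}$$

Fix $o=x_j$. For $x\ne o$, put $\rho=\|x-o\|$ and $\omega=(x-o)/\rho$. Primes refer to $x'$. Define
$$B=\rho+\rho'-\|x-x'\|,\qquad M=\frac B2\Big(\frac1\rho+\frac1{\rho'}\Big),\qquad q=\frac{1+\omega^\top\omega'}2,\qquad s=\frac{4\rho\rho'}{(\rho+\rho')^2}.$$
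Set $B=M=0$ when either argument is $o$. The kernels $q$, $1/(\rho+\rho')=\int_0^\infty e^{-u\rho}e^{-u\rho'}du$ and $s$ are PSD, and $1\preceq2q$.

With $\tau=\log(\rho/\rho')$ we have $s=\operatorname{sech}^2(\tau/2)$. For $t\ge1$, write $s^t=\int e^{\mathrm i\xi\tau}w_t(\xi)\,d\xi$, where $w_1(\xi)=2\xi/\sinh(\pi\xi)>0$. Differentiating in $\tau$ gives
$$(s^t)'=-ts^t\tanh(\tau/2),\qquad(s^t)''=t^2s^t-t(t+\tfrac12)s^{t+1}.$$
Hence
$$w_{t+1}=\frac{t^2+\xi^2}{t(t+\frac12)}\,w_t\ge\frac23\Big(1+\frac{\xi^2}{t^2}\Big)w_t.\tag{12}$$
In particular, $s\preceq\frac32s^2$.

**Lemma 2 (Positivity).** *On $\mathbb S\setminus\{o\}$,*
$$M=2\sum_{t\ge0}b_{t+1}q^{t+1}s^t.\tag{13}$$
*Thus $M$ is PSD and $M(x,x)=2$. Moreover,*
$$1\preceq2M,\qquad sM\preceq8M,\qquad q\,(2-\|x-x'\|)\preceq CM.$$

*Proof.* The law of cosines gives $\|x-x'\|^2=(\rho+\rho')^2(1-qs)$. So $M=(2/s)(1-\sqrt{1-qs})$, which is (13). It follows that $q\preceq M$ and $qsM\preceq4M$. Together with $1\preceq2q$, these give the first two inequalities.

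On the sphere $\rho=-2\omega^\top o$, so $1+\rho=\langle(1,-2o),(1,\omega)\rangle$. Hence $(1+\rho)(1+\rho')\preceq10q$, and
$$2\preceq2+\frac{(1-\rho)(1-\rho')}{\rho+\rho'}=\frac{(1+\rho)(1+\rho')}{\rho+\rho'}\preceq\frac{10q}{\rho+\rho'}.$$
Let $P=2\rho\rho'/(\rho+\rho')$, so that $B=PM$. Multiplying the last display by $P$, and separately by $\rho\rho'$, gives
$$P\preceq\tfrac52qs,\qquad\rho\rho'\preceq\tfrac52qP\preceq\tfrac52B.$$
Therefore
$$qB\preceq\tfrac52q^2sM\preceq\tfrac{15}4(qs)^2M\preceq60M.$$
Finally, $(1+\rho)(1+\rho')\succeq0$ implies
$$2-\|x-x'\|=2-\rho-\rho'+B\preceq3+\rho\rho'+B\preceq3+\tfrac72B.$$
Multiplying by $q$ proves the third inequality. ∎

**Lemma 3.** *Given finitely many $x_i\in\mathbb S$ and $\alpha_i\in\mathbb C$, put*
$$\beta_i=\|x_i-o\|\,\alpha_i,\qquad N^2=\sum_{i,i'}\bar\beta_i\beta_{i'}M(x_i,x_{i'}),\qquad U=\sum_i\alpha_iB(\cdot,x_i).$$

1. *We have $\operatorname{Re}\sum_i\bar\beta_iU(x_i)=N^2$ and $|\sum_i\beta_i|\le\sqrt2N$.*
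2. *For every $T\ge2$ there is a function $F$ with $\|F\|_M\le8TN$ and $\sup|U-F|\le4e^{-T}\|\alpha\|_1$.*
3. *We have $\sum_i\alpha_i\big(K(\cdot,o)-K(\cdot,x_i)\big)=-U+V$, where $\|V\|_K\le CN$.*

*Proof.* Points equal to $o$ contribute nothing, so we discard them. Part 1 follows from the definition of $M$ and from $1\preceq2M$.

For part 2, (13) gives
$$\frac B{\rho'}=2\sum_{t\ge0}b_{t+1}q^{t+1}s^t\big(1+\tanh(\tau/2)\big).$$
For $t\ge1$, the factor $s^t(1+\tanh(\tau/2))$ has Fourier density $(1-\mathrm i\xi/t)w_t$. By (12), its modulus is at most $\frac32w_{t+1}$. For $t=0$, use
$$1+\tanh(\tau/2)=\frac12\int_0^Ts(\tau-u)\,du+\frac{2\rho}{\rho+e^T\rho'}.$$
The integral term has Fourier density of modulus at most $Tw_1/2$. The last term contributes at most $4e^{-T}\|\alpha\|_1$ to $U$. Let $F$ be $U$ with this contribution removed.

The kernel $sM$ has the feature map
$$\Phi(x)=\Big(\sqrt{2b_{t+1}}\,\big[(1,\omega)/\sqrt2\big]^{\otimes(t+1)}\rho^{\mathrm i\xi}\Big)_{t\ge0},$$
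whose $t$-th component is viewed in $L^2(w_{t+1}\,d\xi)$. We have shown that $F(x)=\sum_i\beta_i\langle\mathcal A\Phi(x),\Phi(x_i)\rangle$ for a multiplication operator $\mathcal A$ of norm at most $T$. Using $sM\preceq8M$ twice, we get $\|F\|_{sM}\le\sqrt8\,TN$ and then $\|F\|_M\le8TN$.

For part 3, (11) gives
$$V(x)=\sum_i\beta_i-\sum_{t\ge1}\tilde c_t\,(x^{\otimes t})^\top v_t,\qquad v_t=\sum_i\alpha_i(x_i^{\otimes t}-o^{\otimes t}).$$
The constant term has $K$-norm at most $\sqrt{2/c_0}\,N$. The identity
$$x^{\otimes t}-o^{\otimes t}=\sum_{u<t}o^{\otimes(t-1-u)}\otimes(x-o)\otimes x^{\otimes u}$$
shows that
$$\|v_t\|^2\le t\sum_{u<t}E_u,\qquad E_u=\Big\|\sum_i\beta_i\,\omega_i\otimes x_i^{\otimes u}\Big\|^2.$$
So the series in $V$ has squared $K$-norm at most
$$\sum_{t\ge1}\frac{\tilde c_t^2}{c_t}\|v_t\|^2\le C\sum_{t\ge1}t^{-5/2}\sum_{u<t}E_u\le C\sum_{u\ge0}(u+1)^{-3/2}E_u.$$
The last sum is the quadratic form at $\beta$ of the kernel $\omega^\top\omega'\sum_u(u+1)^{-3/2}(x^\top x')^u$. By (10) and Lemma 2, this kernel is $\preceq Cq(2-\|x-x'\|)\preceq CM$. ∎

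For $\lambda\notin(-\infty,0]$, define
$$h_\lambda=K(\cdot,X)(\mathbf H+\lambda)^{-1}\mathbf e_j.$$
The next lemma is a weighted resolvent estimate in the spirit of Combes & Thomas (1973). We use repeatedly that
$$|u+\lambda|\ge\tfrac12(u+|\lambda|)\qquad\text{if }u\ge0\text{ and }\operatorname{Re}\lambda\ge-|\lambda|/2.\tag{14}$$

**Lemma 4.** *Let $T\ge2$ and $\theta=1/(16T)$. Suppose that $\operatorname{Re}\lambda\ge-\theta|\lambda|$ and $|\lambda|\ge ne^{-T/2}$. For any inputs, there is a function $F$ with*
$$\|F\|_{K+M}\le CT,\qquad\sup|h_\lambda-F|\le Ce^{-T/2}.$$

*Proof.* Let $\mathbf B$ be the Gram matrix of $B$ on the indices $i\ne j$, and put $\alpha=(\mathbf B+\lambda)^{-1}\mathbf 1$. By (14), $\|\alpha\|_1\le2n/|\lambda|\le2e^{T/2}$. We use the notation of Lemma 3.

Multiply the equation $U(x_i)+\lambda\alpha_i=1$ by $\bar\beta_i$ and sum over $i$:
$$\sum_i\bar\beta_iU(x_i)+\lambda Z=\sum_i\bar\beta_i,\qquad Z=\sum_i\|x_i-o\|\,|\alpha_i|^2.$$
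By part 2 of Lemma 3, the first sum has modulus at most $8TN^2+8e^{-T}\|\alpha\|_1^2\le8TN^2+32$. Taking moduli and then real parts gives
$$|\lambda|Z\le\sqrt2N+8TN^2+32,\qquad N^2\le\sqrt2N+\theta|\lambda|Z.$$
Since $8T\theta=\frac12$, we conclude that $N\le C$.

Put $\sigma=\sum_{i\ne j}\alpha_i$. Define $\tilde\alpha_j=\sigma$ and $\tilde\alpha_i=-\alpha_i$ for $i\ne j$. By part 3 of Lemma 3, $K(\cdot,X)\tilde\alpha=-U+V$. Since $U(o)=0$,
$$(\mathbf H+\lambda)\tilde\alpha=(V-1)(X)+(1+\lambda\sigma)\mathbf e_j.$$
Let $\mathcal S_\lambda f=K(\cdot,X)(\mathbf H+\lambda)^{-1}f(X)$. By (14), this operator has norm at most $2$ on the RKHS of $K$. The last display yields
$$(1+\lambda\sigma)h_\lambda=-U+V-\mathcal S_\lambda(V-1).$$

By the spectral theorem, $\lambda\sigma$ is a nonnegative combination of the numbers
$$\frac\lambda{u+\lambda}=\frac{|\lambda|^2+u\lambda}{|u+\lambda|^2},\qquad u\ge0.$$
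So $\lambda\sigma=A+A'\lambda$ with $A,A'\ge0$, and (14) gives $|1+\lambda\sigma|\ge\frac12$. Parts 2 and 3 of Lemma 3 finish the proof. ∎

**Proof of Theorem 2.1.** Put $\Lambda=\log(nk/\delta)$ and $T=C_0\Lambda$. Choose $C_0$ so large that $T\ge2$ and
$$e^{-T/2}\le\min\{n^{-1/2},\ \theta K_0/k\}.$$
Condition on $x_j$, and apply Lemma 1 to $K+M$ and the other $n-1$ inputs. We work on the resulting event.

For $\lambda$ as in Lemma 4, we have $\|h_\lambda(X)\|\le2$ by (14). The approximant $F$ therefore has $\|F(X)\|\le C$, and Lemma 1 gives
$$\|h_\lambda\|_\mu\le C\Lambda^{3/2}/\sqrt n.\tag{15}$$

The spectrum of $-\eta\mathbf H$ lies in $[-1,0]$. For a contour $\Gamma$ surrounding this interval, Cauchy's formula gives
$$g_j^l=\frac1{2\pi\mathrm i}\oint_\Gamma(1+z)^l\,h_{z/\eta}\,dz.$$
We use the usual Stolz-type contour, made of three parts:

- $\Gamma_1$ is the arc $|z|=\theta/(l+1)$, $\operatorname{Re}z\ge-\theta|z|$.
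- $\Gamma_2$ consists of the two segments $\operatorname{Re}z=-\theta|z|$, $\theta/(l+1)\le|z|\le\theta$.
- $\Gamma_3$ is the arc $|1+z|^2=1-\theta^2$, $|z|\ge\theta$.

On $\Gamma_1\cup\Gamma_2$ we have $|z|/\eta\ge\theta nK_0/k\ge ne^{-T/2}$, so (15) applies. On $\Gamma_1$ we have $|1+z|^l\le e$, and on $\Gamma_2$ we have $|1+z|^2\le1-\theta|z|$. Hence
$$\int_{\Gamma_1\cup\Gamma_2}|1+z|^l\,|dz|\le\frac C{\theta(l+1)}.$$

On $\Gamma_3$ we claim that $|u+z|\ge(u+|z|)/9$ for $u\in[0,1]$. There $2\operatorname{Re}z=-\theta^2-|z|^2$. If $|z|\le\frac12$, then $\operatorname{Re}z\ge-|z|/2$ and (14) applies. Otherwise $u+|z|\le3$ and
$$|u+z|^2=u^2+(1-u)|z|^2-u\theta^2\ge\tfrac{15}{64}-\theta^2\ge\tfrac19.$$
This proves the claim.

It follows that, on $\Gamma_3$, $\|h_{z/\eta}(X)\|\le9$ and $\|h_{z/\eta}\|_K^2\le C\eta/|z|\le C\Lambda$. Lemma 1 then gives $\|h_{z/\eta}\|_\mu\le C\Lambda/\sqrt n$. Also,
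$$\int_{\Gamma_3}|1+z|^l\,|dz|\le2\pi(1-\theta^2)^{l/2}\le\frac C{\theta^2(l+1)}.$$
Adding the three contributions proves (5).

For (6), note that the recursion
$$\Delta^0=0,\qquad\Delta^{l+1}=\Delta^l-\eta K(\cdot,X)\Delta^l(X)+\eta\sum_iK(\cdot,x_i)v_i^l$$
has the solution
$$\Delta^k=\sum_i\sum_{l<k}g_i^{k-1-l}\,v_i^l.\tag{16}$$
The difference $f^l-f^l_{-j}$ obeys this recursion with $v_j^l=y_j-f^l_{-j}(x_j)$ and $v_i^l=0$ for $i\ne j$. This is the time-varying label device of Patil et al. (2024, Proposition 5). Summing (5) over $l$ proves (6). ∎

### A.4 Proof of Theorem 2.2

The norms $\|\cdot\|_{L^p}$ are taken over the sample, the test point and $u_0$. Let $\mathbb E_j$ integrate out sample $j$, and let $D_j=\mathrm{Id}-\mathbb E_j$. The $D_j$ are commuting orthogonal projections in $L^2$. The following variance inequality is standard.

**Lemma 5.** *If $\mathbb E_j\xi_j=0$ for each $j$ in an index set, then*
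$$\Big\|\sum_j\xi_j\Big\|_{L^2}^2\le\sum_j\|\xi_j\|_{L^2}^2+\sum_{i\ne j}\|D_i\xi_j\|_{L^2}^2.$$

*Proof.* We have $\langle\xi_i,\xi_j\rangle=\langle D_i\xi_i,D_j\xi_j\rangle=\langle D_j\xi_i,D_i\xi_j\rangle$. Now apply Cauchy–Schwarz. ∎

**Lemma 6.** *For each $i$, let $\psi_i$ be a predictor that does not depend on sample $i$. Suppose that $\|\Pi\psi_i(x)-\Pi f^k(x)\|_{L^2}^2\le v$ for all $i$. Then*
$$\mathbb E\Big(\frac1n\sum_i\ell(\Pi\psi_i(x_i),y_i)-L_{\mathcal D}(f^k)\Big)^2\le\frac2n+10v.$$

*Proof.* Put
$$\xi_i=D_i\,\ell(\Pi\psi_i(x_i),y_i)=\ell(\Pi\psi_i(x_i),y_i)-L_{\mathcal D}(\psi_i).$$
Sample $i$ is a fresh test point for $\psi_i$, and $D_j$ annihilates $\ell(\Pi\psi_j(x),y)$. So for $j\ne i$,
$$\|D_j\xi_i\|_{L^2}\le\big\|D_j\big[\ell(\Pi\psi_i(x),y)-\ell(\Pi\psi_j(x),y)\big]\big\|_{L^2}\le2\sqrt v.$$
Lemma 5 gives $\|\frac1n\sum_i\xi_i\|_{L^2}^2\le1/n+4v$. Also $\|L_{\mathcal D}(\psi_i)-L_{\mathcal D}(f^k)\|_{L^2}^2\le v$ for every $i$. Combining the two proves the lemma. ∎

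Put $\varepsilon=\Lambda^4/\sqrt n$ and $F=f^k(x)$. Define the first and second deletion differences
$$\nabla_j=F-f^k_{-j}(x),\qquad\nabla_{ij}=(f^k-f^k_{-i}-f^k_{-j}+f^k_{-ij})(x).$$

**Lemma 7.** *We have $R_k\le C\Lambda^4Y\sqrt n$. If $\varepsilon\le1$, then also*
$$\|\nabla_j\|_{L^2}\le C\varepsilon R_k,\qquad\|\nabla_{ij}\|_{L^2}\le C\varepsilon^2R_k.$$

*Proof.* Let $\mathbf r=\mathbf y-u_0(X)$. The norm of the training residual in (3) does not increase, so
$$\sup_x\|f^l_{-A}(x)-u_0(x)\|\le k\|\mathbf r\|/\sqrt n\qquad(l\le k).$$
Hence every forcing term $v^l$ used below has $L^4$ norm at most $2kY$. We also have the deterministic bound $|g_j^l|\le\eta K_0\sqrt n\le1$.

Apply Theorem 2.1 with $\delta=(nk)^{-8}$ to any subsample of size at least $n-2$. On its event use (5), and on the complement use Hölder's inequality. For $k'\le k$ and forcing terms independent of the test point, this gives
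$$\Big\|\sum_{l<k'}g_j^{k'-1-l}(x)\,v^l\Big\|_{L^2}\le C\varepsilon\max_l\|v^l\|_{L^2}+\frac{CY}n.\tag{17}$$
We combine (17) with (16) three times.

First, $f_{-12}-u_0$ has forcing $v_i^l=y_i-u_0(x_i)$ at each of $n-2$ indices. So $R_k\le Cn\varepsilon Y$, which is the first claim.

Second, on the sample without index $1$, the difference $f_{-1}-f_{-12}$ has the single forcing term $v_2^l=y_2-f^l_{-12}(x_2)$. Its $L^2$ norm is at most $R_k$, so
$$\max_{l\le k}\|(f^l_{-1}-f^l_{-12})(x)\|_{L^2}\le C\varepsilon R_k.\tag{18}$$

Third, on the full sample, $f-f_{-1}-f_{-2}+f_{-12}$ has the two forcing terms
$$v_1^l=-(f^l_{-1}-f^l_{-12})(x_1),\qquad v_2^l=-(f^l_{-2}-f^l_{-12})(x_2).$$
Each is evaluated at a point that its two predictors have not seen, so (18) bounds it. Since $Y/n\le\varepsilon^2R_k$, we obtain $\|\nabla_{12}\|_{L^2}\le C\varepsilon^2R_k$.

Finally, $\nabla_2=(f^k_{-1}-f^k_{-12})(x)+\nabla_{12}$. Symmetry gives the bounds for all indices. ∎

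**Proof of Theorem 2.2.** We may assume $\varepsilon\le1$, since otherwise both bounds are trivial. Lemmas 6 and 7 with $\psi_i=f^k_{-i}$ give (8).

For (7), put $\Delta=\varepsilon^2R_k$. Since $D_jF=D_j\nabla_j$ and $D_iD_jF=D_iD_j\nabla_{ij}$, Lemmas 5 and 7 give
$$\|\bar D\|_{L^2}\le C\Delta,\qquad\text{where }\ \bar D=\frac1{n-1}\sum_{j\ge2}D_jF.$$

We first compare $F$ with $\mathbb E_1F$. The variable $\Pi\mathbb E_1F$ does not depend on sample $1$, so it is orthogonal to $D_1F$. By (4) and the symmetry of $F$ in the samples,
$$\|\Pi F-\Pi\mathbb E_1F\|_{L^2}^2\le\frac1\gamma\,\mathbb E\langle D_1F,\Pi F\rangle=\frac1\gamma\,\mathbb E\langle\bar D,\Pi F\rangle\le\frac{C\Delta}\gamma.\tag{19}$$

Next we compare $\mathbb E_1F$ with $\tilde f_1(x)$. For $j\ge2$, symmetry gives $\mathbb E_jf^k_{-1}=\mathbb E_1f^k_{-j}$. Hence
$$\mathbb E_j\nabla_j-\mathbb E_1\nabla_1=(\mathbb E_j-\mathbb E_1)\nabla_{1j}.$$
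We also have
$$(f^k_{-1}-f^k_{-1j})(x)=D_jF+\mathbb E_j\nabla_j-\nabla_{1j},\qquad\mathbb E_1F=f^k_{-1}(x)+\mathbb E_1\nabla_1.$$
Together these give
$$\tilde f_1(x)-\mathbb E_1F=\bar D+\frac1{n-1}\sum_{j\ge2}(\mathbb E_j-\mathbb E_1-\mathrm{Id})\nabla_{1j}.$$
The right side has $L^2$ norm at most $C\Delta$. Since $\Pi$ is $\gamma^{-1}$-Lipschitz and its range has diameter at most $2$,
$$\|\Pi\tilde f_1(x)-\Pi\mathbb E_1F\|_{L^2}^2\le C\Delta/\gamma.$$

Combining this with (19), we may apply Lemma 6 to $\psi_i=\tilde f_i$ with $v=C\Delta/\gamma$. This proves the first bound in (7). The second follows from $R_k\le C\Lambda^4Y\sqrt n$. ∎

### A.5 Proof of Corollary 2.1

Let $\mathbf e_A$ be the residuals of $f^\infty_{-A}$ on $A$. Subtracting them from the labels on $A$ makes the interpolation coefficients on $A$ vanish. So $\mathbf Q_{AA}\mathbf e_A=\boldsymbol\alpha_A$, which gives both formulas.

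The limits $f^\infty_{-A}$ do not depend on $\eta$. Take $\eta=1/(nK_0)$ and $k_0=\lceil C(n/\lambda_0)\log(n/\lambda_0)\rceil$. On the stated event, every principal submatrix of $\mathbf H$ has least eigenvalue at least $\lambda_0$. Therefore
$$\sup_x\|f^\infty_{-A}(x)-f^{k_0}_{-A}(x)\|\le\sqrt{K_0/\lambda_0}\,(1-\eta\lambda_0)^{k_0}\|\mathbf r\|\le\|\mathbf r\|/n^2.$$
Passing from $k_0$ to $\infty$ thus changes each of $\widehat L$, $\widetilde L$ and $L_{\mathcal D}$ by at most $3\|\mathbf r\|/(\gamma n^2)$ on this event. The change is always at most $1$, however these $[0,1]$-valued quantities are defined off the event. Its mean square is therefore at most $CY/(\gamma n)+\delta$. Now apply Theorem 2.2 at $k_0$. ∎

## B Proof of Theorem 3.1

As in Gastpar et al. (2024a;b), we use families of distributions that the sample cannot tell apart. Here the two families differ in whether one input coordinate encodes the label.

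**Construction.** Let $g$ be uniform on the unit sphere of $\mathbb R^{n-2}$, and let $y,y'$ be uniform on $[-1,1]$, all independent. Given $p\in\mathbb R^{n-1}$ and $t\ne0$, set
$$b=p^\top(g,1)+tv,\qquad x=\frac{(g,b)}{\sqrt{1+b^2}}.$$
The label is $y$. In family 1 we take $v=y$, and in family 2 we take $v=y'$.

Put $\epsilon=n^{-14}$. In both families, draw $p\sim\mathcal N(0,\epsilon^2\mathbf I)$ and $t=\pm\epsilon n^{-U}$ independently, with a uniform sign and $U$ uniform on $[5,6]$.

**A singular value bound.** Let $\mathbf Z$ be the $n\times n$ matrix with rows $(g_i,1,v_i)$. Fix a unit vector $\nu=(\nu_g,\nu_1,\nu_v)$. If $\|\nu_g\|+|\nu_v|\le\frac13$, then $|\nu^\top(g,1,v)|\ge\frac12$. Otherwise $\nu^\top(g,1,v)$ has density at most $C\sqrt n$.

Choose $\nu$ orthogonal to all rows but one. The remaining row then lies within $n^{-5/2}$ of their span with probability $O(n^{-2})$. The least singular value is at least $n^{-1/2}$ times the smallest such distance. Hence
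$$\sigma_{\min}(\mathbf Z)\ge n^{-3}\quad\text{with probability }1-O(1/n).\tag{20}$$

**The two families are nearly indistinguishable.** Condition on all the $g_i,y_i,y_i'$. Let $\mathbf G$ be the matrix with rows $(g_i,1)$, and let $\nu\in\mathbb R^n$ be a unit normal to its column space. By (20), we may assume $\sigma_{\min}(\mathbf G)\ge n^{-3}$. Then
$$\mathbf b=\mathbf G(p+t\mathbf G^+\mathbf v)+t(\nu^\top\mathbf v)\nu.$$
The shift $t\mathbf G^+\mathbf v$ has norm at most $\epsilon n^{-3/2}$. Removing it changes the law of $\mathbf b$ by at most $n^{-3/2}$ in total variation.

The variable $t\,\nu^\top\mathbf v$ has a uniform sign, and its log-modulus is uniform on an interval of length $\log n$. So its laws under the two families differ in total variation by at most
$$\frac{\big|\log|\nu^\top\mathbf y|-\log|\nu^\top\mathbf y'|\big|}{\log n}.$$
Given $\mathbf G$, the variable $\nu^\top\mathbf y$ is log-concave with variance $\frac13$, so its density is bounded by an absolute constant. Thus $\mathbb E\big|\log|\nu^\top\mathbf y|\big|\le C$, and the same holds for $\mathbf y'$. The two laws of the sample, averaged over $(p,t)$, are therefore within $C/\log n$ in total variation.

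**The test losses differ.** In family 2 the test label is independent of the input, so every predictor has loss at least $\frac14$.

In family 1, with probability $1-O(1/n)$, both (20) and $\|p\|\le n\epsilon$ hold. Then $|b|\le2n\epsilon$ on the support, so
$$\|\sqrt2\,\bar x-(g,b,1)\|\le2n^2\epsilon^2.$$
The linear map
$$\Psi(g,b,c)=\Big(g,\ c,\ \frac{b-p^\top(g,c)}t\Big)$$
has operator norm at most $3n^{20}$. Consequently, on the support,
$$z(x):=\sqrt2\,\Psi\bar x=(g,1,y)+O(n^{-6}).$$

The matrix $\tilde{\mathbf Z}$ with rows $z(x_i)$ thus satisfies $\sigma_{\min}(\tilde{\mathbf Z})\ge n^{-3}/2$ and $\|\tilde{\mathbf Z}\mathbf e_n-\mathbf y\|=O(n^{-11/2})$. The unique interpolant that is linear in $\bar x$ is $z(x)^\top\tilde{\mathbf Z}^{-1}\mathbf y$. It equals $y+O(n^{-5/2})$ on the support. Also, the matrix with rows $\bar x_i$ has least singular value $\Omega(n^{-23})$.

It remains to show that the network finds this interpolant. While all neurons are active on $\mathbb S$, we have $f_{\mathbf W}(x)=\vartheta^\top\bar x$ with $\vartheta=m^{-1/2}\sum_ra_r\mathbf w_r$. The vector $\vartheta$ then follows GD for linear least squares, and
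$$\mathbf w_r(l)-\mathbf w_r(0)=\frac{a_r}{\sqrt m}\big(\vartheta(l)-\vartheta(0)\big).$$
Since $\mathbb E\|\vartheta(0)\|^2\le100$, we have $\|\vartheta(0)\|\le n$ with probability $1-O(n^{-2})$. The linear iterates then stay in a ball of polynomial radius, and their distance to the interpolant contracts by a factor $1-\Omega(n^{-47})$ per step.

For $m\ge n^C$, condition (9) and induction keep all neurons active. For $k\ge n^C$, the test loss is then at most $\frac1{40}$.

**Conclusion.** Let $\mathbb P_1$ and $\mathbb P_2$ denote the two mixtures. The initialization has the same law under both and is independent of the sample. Therefore
$$\mathbb P_1\big(\mathcal E\ge\tfrac18\big)+\mathbb P_2\big(\mathcal E<\tfrac18\big)\ge1-\frac C{\log n}.$$
Outside a set of probability $O(1/n)$, each of these events forces an estimation error of at least $\frac1{10}$. So one of the two mixtures has error probability at least $\frac12-C/\log n$, and hence so does some distribution in it. ∎
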